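\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Quantum Speedups for Repeatedly Nested Expectations\\
without Multilevel Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Wang and Blanchet showed that a quantum computer can estimate a repeatedly
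nested expectation with constant horizon $D$ to root-mean-squared error
$\varepsilon$ using $O(\varepsilon^{-1}\log^{3D+1}(\varepsilon^{-1}))$ samples.
Their proof nests multilevel Monte Carlo estimators, each built on the mean
estimation theorem of Kothari and O'Donnell. We give a short, self-contained
proof that uses neither ingredient. Two exact linear-algebra identities place
the whole nested expectation in one unitary, which draws $O(1)$ samples, and
Hadamard tests read off the answer. The proof also lowers the exponent of the
logarithm from $3D+1$ to $D+1$.
\end{abstract}

\section{Introduction}
In an optimal stopping problem, one observes a process $y_0,\dots,y_D$ and picks
a time $d$ at which to collect a reward $\rho(y_d)$. The value of the problem
just before step $d<D$ satisfies
\[
\gamma_d=\E\big[\max\{\rho(y_d),\gamma_{d+1}\}\mid y_0,\dots,y_{d-1}\big].
\]
Such an alternation of conditional expectations and nonlinear maps is called a
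\emph{repeatedly nested expectation} (RNE). \citet{swb} proved that, for a fixed
horizon and Lipschitz maps, an RNE can be estimated at quantum cost
$\tilde O(\varepsilon^{-1})$. Up to logarithms, this matches the lower bound for
a single mean \citep{nw}.

Their algorithm runs estimators inside estimators. At each time step it
telescopes over a range of inner accuracies, divides an error budget among the
terms, and passes each term to an amplified and clipped version of the mean
estimator of \citet{ko}. That estimator in turn rests on a spectral analysis of
a Grover-type operator and a chain of reductions.

This paper gives a proof in which estimation happens only once, at the end. We
store a real number in a unitary in such a way that taking an expectation and
applying a simple rational function are both exact operations, each using $O(1)$
calls. A Lipschitz function is close to an average of such rational functions,
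so these two operations suffice. The only outside facts we use are the Hadamard
test and Hoeffding's inequality.

\subsection{Related Works}
Classical multilevel Monte Carlo (MLMC) estimators for RNEs are due to
\citet{sw}. Quantum MLMC with quantum inner estimators was introduced by
\citet{bhsw} for one nesting. It was extended to RNEs by \citet{swb} and to
stochastic games by \citet{raat}.

We borrow several ideas, and prove what we need of each. Our encodings are
\emph{transducers} in the sense of \citet{by} and \citet{bjy}, who showed that
transducers compose without error and at average cost. The Gram matrix argument
in Lemma~\ref{lem:chain} is standard in that theory. The phase $(1+ix)/(1-ix)$
and the circuit in Lemma~\ref{lem:mean} come from \citet{ko}, who also use the
standard schedule of failure probabilities in Lemma~\ref{lem:read}. Transducers
for mean estimation appear in \citet{cag}, and \citet{low} implements rational
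functions by Cayley transforms. Lemma~\ref{lem:pole} is a discretized
Cauchy--Pompeiu formula. Its logarithm mirrors the known logarithmic loss for
Lipschitz functions of self-adjoint operators; see \citet[Section~7]{ap}.

\subsection{Setup}
Let $y=(y_0,\dots,y_D)$ be a process with constant horizon $D$. For given
real-valued functions $g_0,\dots,g_D$, put
$\gamma_D(y_{<D})\coloneqq\E[g_D(y)\mid y_{<D}]$ and
\begin{equation}\label{eq:gamma}
\gamma_d(y_{<d})\coloneqq
\E\big[g_d\big(y_{\le d},\gamma_{d+1}(y_{\le d})\big)\mid y_{<d}\big],
\qquad 0\le d<D.
\end{equation}
We also write $g_D(y,0)$ for $g_D(y)$.

\begin{definition}\label{def:lbl}
The \emph{last-component bounded Lipschitz} (LBL) assumptions are:
\begin{enumerate}
\item Each step of the process can be simulated at unit cost, and each $g_d$ can
be evaluated.
\item For $d<D$ and almost every $y_{\le d}$, the map $g_d(y_{\le d},\cdot)$ is
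Lipschitz with a known constant $L_d$.
\item $\E[g_d(y_{\le d},0)^2]<\infty$ for every $d$.
\end{enumerate}
\end{definition}

\citet{swb} list the third item only for $d=D$. Their proof uses it for every
$d$, because the mean estimator they apply to the level-zero term requires a
second moment bound. Without it, the choice $g_0(y_0,z)=y_0$ would ask for the
mean of an arbitrary integrable variable.

\subsection{Main Results and Organization}
Our goal is the following guarantee, which \citet{swb} obtain by MLMC.

\begin{theorem}[Theorem 1.6 in \citet{swb}]\label{thm:swb}
Assume LBL and fix $0\le d\le D$. For almost every history $y_{<d}$, a quantum
algorithm estimates $\gamma_d(y_{<d})$ to root-mean-squared error (RMSE)
$\varepsilon$ with sample complexity
$O(\varepsilon^{-1}\log^{3(D-d)+1}(\varepsilon^{-1}))$ as $\varepsilon\to0$.
\end{theorem}

We prove it in a sharper form.

\begin{theorem}\label{thm:main}
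Assume LBL and fix $0\le d\le D$. For almost every history $y_{<d}$, given
$\varepsilon\in(0,1/2)$ and a number $V\ge1$ with
\begin{equation}\label{eq:V}
\E\big[g_j(y_{\le j},0)^2\mid y_{<d}\big]\le V\qquad\text{for }d\le j\le D,
\end{equation}
a quantum algorithm estimates $\gamma_d(y_{<d})$ to RMSE $\varepsilon$ with
sample complexity
\[
O\Big(\frac{V}{\varepsilon}\log^{D-d+1}\frac{V}{\varepsilon}\Big).
\]
For $d=D$ the sample complexity is $O(V/\varepsilon)$.
\end{theorem}

We comment on how the two statements are related.
\begin{itemize}
\item Almost every history admits a finite $V$, so Theorem~\ref{thm:swb} follows.
For that conclusion $V$ need not even be known. The choice
$V=\log(\varepsilon^{-1})$ is valid for all small $\varepsilon$, and gives the
exponent $D-d+2\le3(D-d)+1$ if $d<D$ and the exponent $1$ if $d=D$.
\item Condition~\eqref{eq:V} concerns only the starting history. The earlier
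proof needs a moment bound at every later history as well, since it runs a mean
estimator there.
\end{itemize}

Section~\ref{sec:classical} approximates a Lipschitz function by a random
rational function. Section~\ref{sec:quantum} builds and measures the unitary.

\subsection{Quantum Oracle Model and Complexity}
We work in the code-access model of \citet{ko} and \citet{swb}. A \emph{sampler}
for a discrete random variable $\omega$ with law $p$ is a unitary
\begin{equation}\label{eq:sampler}
U|0\rangle=\sum_\omega\psi_\omega,\qquad
\psi_\omega=\sqrt{p(\omega)}\,|\omega\rangle|\mathrm{garbage}_\omega\rangle.
\end{equation}
We are given a sampler for $y_j$ conditional on $y_{<j}$, controlled by a
register holding $y_{<j}$, and a reversible circuit for $g_j$. Inverses and
controlled versions are allowed. Sample complexity is the worst-case number of
calls to these samplers. Our bounds also hold for the number of evaluations of
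the $g_j$. Other gates, such as arithmetic and rotations, use no samples and are
treated as exact.

\subsection{Notations}
We write $y_{\le d}$ for $(y_0,\dots,y_d)$ and $y_{<d}$ for $y_{\le d-1}$. Inner
products are conjugate-linear in the first argument. The constants in $O(\cdot)$
and $\lesssim$ can be computed from $D$ and the Lipschitz constants.

\section{Classical Approximation}\label{sec:classical}
A Lipschitz function is nearly a sum of small steps, and a step is an integral
of rational functions:
$\int_0^\infty t\,(t^2+b^2)^{-1}\,db=\frac\pi2\operatorname{sign}t$. We
discretize this representation and sample one term.

\begin{lemma}\label{lem:pole}
Let $g:\R\to\R$ be Lipschitz, let $N\ge2$ be an integer, and put $\ell=\log N$.
There are a random $w\in\CC\setminus\R$, whose law is finitely supported and
depends only on $N$, and a real $c$, computed from $w$ and two values of $g$,
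such that
\begin{equation}\label{eq:f}
f(z)\coloneqq g(0)+c\,\re\Big(\frac1{z-w}+\frac1w\Big)
\end{equation}
satisfies the following for every $z\in\R$.
\begin{enumerate}
\item Moments: $\E\big[|c|/|z-w|^2\big]\lesssim\ell$ and
$\E\big[(f(z)-g(0))^2\big]\lesssim\ell^2z^2$.
\item Bias: $|\E f(z)-g(z)|\lesssim\ell/N+|z|\,\one\{|z|>N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=(a+ib)/N$, where $a,b$ range over the integers with $|a|\le N^2$ and
$1\le b\le N^4$. Comparing the sum over $a$ with an integral gives, for all real
$z$,
\[
\Lambda(z)\coloneqq\sum_w\frac1{N^2|z-w|^2}
\le\sum_{b=1}^{N^4}\Big(\frac1{b^2}+\frac\pi b\Big)\lesssim\ell .
\]
Put $\delta_a=g(\frac{a+1}N)-g(\frac aN)=O(1/N)$. Draw $w$ with probability
$q(w)=1/(\Lambda(0)N^2|w|^2)$, and set $c=\delta_a/(\pi Nq(w))$.

For the moments, $q(w)|c|\lesssim N^{-2}$ gives
$\E[|c|/|z-w|^2]\lesssim\Lambda(z)\lesssim\ell$. It also gives
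$|c|\lesssim\ell|w|^2$, so the second bound follows from the first:
\[
(f(z)-g(0))^2\le\frac{c^2z^2}{|w|^2|z-w|^2}\lesssim\ell z^2\,\frac{|c|}{|z-w|^2}.
\]

For the bias, summing over $b$ first gives
\begin{equation}\label{eq:steps}
\E f(z)-g(0)=\sum_{|a|\le N^2}\delta_a\big(s(Nz-a)-s(-a)\big),
\qquad s(t)\coloneqq\frac1\pi\sum_{b=1}^{N^4}\frac t{t^2+b^2}.
\end{equation}
The function $s$ is odd. For $t>0$, comparison with the integrals over $[1,N^4]$
and $[0,\infty)$ gives
$0\le\frac\pi2-\pi s(t)\le\arctan(1/t)+\arctan(t/N^4)$. Hence for all $t$,
\[
|s(t)|\le\tfrac12,\qquad
\big|s(t)+\tfrac12-\one\{t>0\}\big|\le\frac1{1+|t|}+\frac{|t|}{N^4}.
\]
If $|z|>N$, then \eqref{eq:steps} is $O(N)$ and $g(z)-g(0)=O(|z|)$, which
suffices. If $|z|\le N$, every argument of $s$ in \eqref{eq:steps} has size at
most $2N^2$. Replacing $s(t)$ by $\one\{t>0\}-\frac12$ therefore changes the sum
by $O(\ell/N)$, and turns it into
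$g(\lceil Nz\rceil/N)-g(0)=g(z)-g(0)+O(1/N)$.
\end{proof}

\section{Quantum Algorithms}\label{sec:quantum}
\subsection{Exact Encodings}

\begin{definition}\label{def:enc}
Let $S$ be a unitary on a space with a distinguished basis state $e$. We say
that $S$ \emph{encodes $x\in\R$ with weight $W$} if some vector $u$ satisfies
\[
\langle e,u\rangle=1-ix,\qquad Su=u+2ix\,e,\qquad\|u\|^2\le W.
\]
\end{definition}

Thus $S$ conjugates the $e$-coordinate of $u$ and leaves the rest of $u$ as it
was. The vector $u$ is never prepared; it appears only in the analysis. We
always have $W\ge1+x^2$, and the scalar $(1+ix)/(1-ix)$ encodes $x$ with exactly
this weight. Our first identity says that encodings can be averaged.

\begin{lemma}\label{lem:mean}
Let $U$ be a sampler for $\omega$. Let $T_\omega$ encode $x_\omega$ with weight
$W_\omega$, all on one space with the same $e$, where $\E W_\omega<\infty$. Let
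$T$ apply $T_\omega$ controlled on $\omega$. Then a circuit calling each of $U$,
$T$ and $U^{-1}$ once encodes $\mu=\E x_\omega$ with weight $\E W_\omega$.
\end{lemma}

\begin{proof}
Let $u_\omega$ be the vector for $T_\omega$. With $\psi_\omega$ as in
\eqref{eq:sampler}, put
\[
u=\sum_\omega\psi_\omega\otimes u_\omega,\qquad\psi=\sum_\omega\psi_\omega,
\qquad\chi=\sum_\omega(x_\omega-\mu)\psi_\omega .
\]
Then $\|u\|^2\le\E W_\omega$ and $\chi\perp\psi$. If $v$ is the part of $u$
whose second register is orthogonal to $e$, then
\[
u=\big((1-i\mu)\psi-i\chi\big)\otimes e+v,\qquad
Tu=\big((1+i\mu)\psi+i\chi\big)\otimes e+v.
\]
Let $R$ act as $-1$ on $\psi^\perp\otimes e$ and as $1$ on its orthogonal
complement. It flips only the sign of $\chi$, so $RTu=u+2i\mu\,\psi\otimes e$.
Hence $U^{-1}RTU$ encodes $\mu$, with state $|0\rangle\otimes e$ and vector
$U^{-1}u$. Finally, $U^{-1}R=R_0U^{-1}$, where $R_0$ is the fixed reflection
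defined with $|0\rangle$ in place of $\psi$.
\end{proof}

Our second identity applies a function to an encoded number.

\begin{lemma}\label{lem:chain}
Let $f:\R\to\R$ and $k:\R\to\CC$ satisfy
\begin{equation}\label{eq:k}
f(z)-f(z')=(z-z')\re\big(k(z)k(z')\big)\qquad\text{for all }z,z'\in\R.
\end{equation}
There is a unitary $G$, acting on three coordinates and depending only on $f$
and $k$, such that if $S$ encodes $x$ with weight $W$, then
$G(1\oplus S\oplus S^{-1})$ encodes $f(x)$ with weight $1+f(x)^2+|k(x)|^2W$.
\end{lemma}

\begin{proof}
Write $k=\alpha+i\beta$ with $\alpha,\beta$ real, and put
\[
A(z)=\big(1-if(z),\ \alpha(z)(1+iz),\ \beta(z)(1-iz)\big)\in\CC^3 .
\]
By \eqref{eq:k},
\[
\im\langle A(z),A(z')\rangle
=f(z)-f(z')-(z-z')\big(\alpha(z)\alpha(z')-\beta(z)\beta(z')\big)=0.
\]
So the vectors $A(z)$ have the same inner products as their complex conjugates,
and one unitary $G$ satisfies $GA(z)=\overline{A(z)}$ for all $z$. Let it act on
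the coordinates along $e'=(1,0,0)$, $(0,e,0)$ and $(0,0,e)$.

Given the vector $u$ for $S$, put $u'=(1-if(x),\ \alpha(x)u,\ \beta(x)Su)$. Its
squared norm is at most the stated weight. Applying $1\oplus S\oplus S^{-1}$
exchanges $u$ with $Su$, which turns the three coordinates into $A(x)$ and
changes nothing else. Then $G$ turns them into $\overline{A(x)}$. The result is
$u'+2if(x)\,e'$.
\end{proof}

We use two cases. An affine $f$ with slope $\lambda$ has $k=\sqrt\lambda$. The
function \eqref{eq:f} has $k(z)=\sqrt{-c}/(z-w)$, so that
$|k(z)|^2=|c|/|z-w|^2$. In these cases $A(z)$, respectively $|z-w|^2A(z)$, is a
polynomial of degree at most two, so $G$ can be computed from $A(-1)$, $A(0)$
and $A(1)$.

\subsection{Reading Out an Encoding}
Recall that the Hadamard test makes one controlled call to a unitary $Q$ and
returns a random sign with mean $\im\langle e,Qe\rangle$.

\begin{lemma}\label{lem:read}
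If $S$ encodes $x$ with a known weight $W$, and $0<\varepsilon<1$, then $x$ can
be estimated to RMSE $O(\varepsilon)$ with $O(W/\varepsilon)$ controlled calls
to $S$ and $S^{-1}$.
\end{lemma}

\begin{proof}
Suppose we know $t$ and $r$ with $|x-t|\le r\le W$. We show how to halve $r$.
Let $\kappa$ be a small absolute constant and $n=\lceil W/(\kappa^3r)\rceil$.
The affine case of Lemma~\ref{lem:chain} gives a unitary $Q$ that encodes
$\theta=\kappa(x-t)/(nr)$. Here $n|\theta|\le\kappa$, and the state $e$ and
vector $u$ of $Q$ satisfy
\[
\|u-e\|^2=\|u\|^2-1\le\theta^2+\frac{\kappa W}{nr}\le2\kappa^4 .
\]
Iterating $Qu=u+2i\theta e$ and then replacing $u$ by $e$ gives
\[
Q^je=e+2i\theta\,(e+Qe+\dots+Q^{j-1}e)+O(\kappa^2).
\]
In particular $Q^je=e+O(\kappa)$ for all $j\le n$. Substituting this into the
right side for $j=n$ yields
\[
\im\langle e,Q^ne\rangle=2n\theta+O(\kappa^2)=2\kappa(x-t)/r+O(\kappa^2).
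\]
By Hoeffding's inequality, the average $Z$ of $O(m)$ Hadamard tests on $Q^n$ is
within $\kappa^2$ of its mean, except with probability $8^{-m}$. Replace $t$ by
$t+rZ/(2\kappa)$. Outside the exceptional event, the new error is $O(\kappa r)$,
which is at most $r/2$ once $\kappa$ is fixed small enough.

Start from $t=0$, noting that $|x|\le W$. With
$J=\lceil\log_2(W/\varepsilon)\rceil$, run this step for $m=J,J-1,\dots,1$ with
$r=2^{m-J}W=\Theta(2^m\varepsilon)$. The number of calls is
$O(\sum_m mW/(2^m\varepsilon))=O(W/\varepsilon)$. If no step fails, the error is
at most $\varepsilon$. Since $|Z|\le1$, every step moves $t$ by $O(r)$, so a
first failure at step $m$ leads to a final error $O(2^m\varepsilon)$. The mean
squared error is therefore
$O(\varepsilon^2\sum_{m\ge0}4^m8^{-m})=O(\varepsilon^2)$.
\end{proof}

\subsection{The Nested Circuit}
We now follow the recursion \eqref{eq:gamma}, using each identity once per time
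step.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Encoding Circuit for RNE}\label{alg:main}
\KwIn{Time step $j$, history $y_{<j}$ in a control register, and integer $N\ge2$}
\KwOut{A circuit $S_j(y_{<j})$}
\eIf{$j=D$}{
  Let $\omega=y_D$, drawn conditionally on $y_{<D}$\;
  Let $T_\omega$ be the phase $(1+ig_D(y))/(1-ig_D(y))$\;
}{
  Let $\omega=(y_j,w)$, with $y_j$ drawn conditionally on $y_{<j}$ and $w$ drawn
  independently as in Lemma~\ref{lem:pole}\;
  Let $f$ be the function \eqref{eq:f} for $g=g_j(y_{\le j},\cdot)$\;
  Let $T_\omega$ be the circuit of Lemma~\ref{lem:chain} for $f$ and
  $S_{j+1}(y_{\le j})$\;
}
\Return{the circuit of Lemma~\ref{lem:mean} for the family $T_\omega$}
\end{algorithm}

\begin{proposition}\label{prop:main}
Assume LBL and \eqref{eq:V}, and put $\ell=\log N$. The circuit $S_d(y_{<d})$ of
Algorithm~\ref{alg:main} encodes a number $x_d$ with weight $W_d$, where
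\begin{enumerate}
\item Cost: the circuit uses $O(1)$ samples and function evaluations,
\item Bias: $|x_d-\gamma_d(y_{<d})|\lesssim(\ell+V)/N$,
\item Weight: $W_d\lesssim V\ell^{D-d+1}$, and $W_d\lesssim V$ if $d=D$.
\end{enumerate}
\end{proposition}

To deduce Theorem~\ref{thm:main}, take $N=\lceil V/\varepsilon^2\rceil$. Then
the bias is $O(\varepsilon)$ and $\ell\lesssim\log(V/\varepsilon)$. Apply
Lemma~\ref{lem:read} to $S_d$ with the weight bound above, and rescale
$\varepsilon$ by a constant.

\begin{proof}
The circuit $S_j$ calls the sampler for $y_j$ twice, and computes and uncomputes
at most three values of $g_j$. If $j<D$, it also calls $S_{j+1}$ and its inverse
once each. The total is $O(2^D)=O(1)$ calls.

By Lemma~\ref{lem:mean}, $S_D$ encodes $x_D=\gamma_D$ with weight
$W_D=\E[1+g_D(y)^2\mid y_{<D}]$. For $j<D$, Lemmas~\ref{lem:chain}
and~\ref{lem:mean} show by backward induction that $S_j$ encodes $x_j$ with
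weight $W_j$, where
\[
x_j=\E\big[f(x_{j+1})\mid y_{<j}\big],\qquad
W_j=\E\Big[1+f(x_{j+1})^2+\frac{|c|}{|x_{j+1}-w|^2}\,W_{j+1}\Bigm| y_{<j}\Big].
\]
Both $x_{j+1}$ and $W_{j+1}$ depend only on $y_{\le j}$, so we may average over
$w$ first and use Lemma~\ref{lem:pole} with $z=x_{j+1}$. Its bias bound implies
$|\E_wf(z)|\lesssim1+|g(0)|+|z|$ and $|\E_wf(z)-g(z)|\lesssim(\ell+z^2)/N$. With
all expectations now conditional on $y_{<d}$, we obtain
\begin{align*}
\E x_j^2&\lesssim V+\E x_{j+1}^2,\\
\E|x_j-\gamma_j|&\lesssim(\ell+\E x_{j+1}^2)/N+\E|x_{j+1}-\gamma_{j+1}|,\\
\E W_j&\lesssim V+\ell^2\,\E x_{j+1}^2+\ell\,\E W_{j+1}.
\end{align*}
The first line uses Jensen's inequality, the second uses that $g_j$ is
Lipschitz, and the third uses the two moment bounds. At $j=D$ the left sides are
at most $V$, $0$ and $2V$. Hence $\E x_j^2\lesssim V$,
$\E|x_j-\gamma_j|\lesssim(\ell+V)/N$ and $\E W_j\lesssim V\ell^{D-j+1}$ for all
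$j\ge d$. In particular, the weights are integrable at each step, as
Lemma~\ref{lem:mean} requires. Taking $j=d$ finishes the proof.
\end{proof}

The proof shows why no schedule of levels is needed. \citet{swb} introduce one
because a circuit run in superposition pays for its slowest branch. In
Algorithm~\ref{alg:main}, every branch makes the same $O(1)$ calls. A difficult
branch, in which the pole $w$ lies close to $x_{j+1}$, differs only in having a
longer vector $u$. Squared lengths add over orthogonal branches, so the final
cost depends on the average difficulty, which Lemma~\ref{lem:pole} shows to be
logarithmic.

\end{document}
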